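# The Exact Quantization Error of Random Projection and Approximate Principal Direction Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic quantization error of median-split random projection (RP) trees on arbitrary data. Assuming only a bounded fourth moment, we show that the error of a typical point is fixed by one function of one variable: how much a noisy copy of the point reveals about it. An explicit integral relation converts this function into the error at each depth. On high-dimensional Gaussian data, deep RP trees have about $2.867$ times the optimal error.

We also quantify what power iterations contribute. On Gaussian data, in the limit of very unequal cuts, we find the exact error of approximate principal direction (APD) trees for every number $t$ of iterations. They come within $1/(3(2t+1)^2)$ nats per dimension of Shannon's bound. At high rates a single iteration therefore beats every PCA tree, whatever thresholds that tree uses.

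## 1. Introduction

A *spatial partition tree* cuts a data set in two and recurses on the parts. Replacing each point by the mean of its leaf gives a vector quantizer, and the tree is judged by the resulting squared error.

The main design choice is the direction of each cut. RP trees use a random direction (Dasgupta & Freund, 2008; 2009), and PCA trees use the top eigenvector of the cell's covariance (Verma et al., 2009). APD trees apply $t$ power iterations to a random vector (McCartin-Lim et al., 2012). In the experiments of that paper, one iteration recovers most of the advantage of PCA.

These analyses show that a cut removes some fraction of the error, such as $\Omega(1/d)$ for RP trees on cells of covariance dimension $d$. The guarantees are one-sided and contain unspecified constants. They do not say what the error is, or how much an iteration is worth.

**Exact error curves.** We answer the first question for RP trees on all data, with no assumption of low dimension, independence or smoothness. We answer the second on Gaussian data, for trees that cut off a small fraction of each cell. In this regime the power method's failure to converge is an advantage: exact principal directions produce boxes, and boxes are inefficient cells.

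Our results are asymptotic and concern trees that use only hyperplane cuts. We do not determine the error of APD trees with $t\ge1$ and *median* cuts.

The closest exact results come from statistical inference. Seung et al. (1992) analyzed adaptive halfspace queries by the nonrigorous replica method. Reeves & Pfister (2019) and Barbier et al. (2019) proved formulas for nonadaptive random measurements of signals with independent coordinates. In a tree, each threshold depends on all earlier cuts. From Reeves and Pfister we borrow the idea of adding one measurement at a time under a conditional central limit theorem. We also borrow the use of a Hamilton–Jacobi equation whose solution is selected by convexity (Mourrat, 2021; Chen et al., 2022). Our auxiliary process is a form of stochastic localization (Eldan, 2013). The efficiency of extreme thresholds for Gaussian compression is known from other schemes (Marco & Neuhoff, 2006; Venkataramanan et al., 2014; No & Weissman, 2016).

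**Outline.** Section 2 gives definitions. Section 3 describes the trees and states the results. Section 4 analyzes RP trees, and Section 5 analyzes APD and PCA trees.

## 2. Preliminary Definitions

Throughout, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ are the operator, Frobenius and nuclear norms. The standard normal density and distribution function are $\phi$ and $\Phi$. We write $Z$ for an independent standard Gaussian, and $h(q)=-q\ln q-(1-q)\ln(1-q)$.

### 2.1. Quantization Error

The data are a probability distribution $\mu$ on $\mathbb R^D$, for example the uniform distribution on a finite set. Draw $X\sim\mu$ and follow it down the tree. Let $T_\ell$ record the random vectors used and the sides taken in its first $\ell$ steps. Its cell has mean and covariance
$$M_\ell=\mathbb E[X\mid T_\ell],\qquad C_\ell=\operatorname{Cov}(X\mid T_\ell).$$

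**Definition 2.1** (VQ error). $\mathrm{VQ}(\ell)=\mathbb E|X-M_\ell|^2$, averaged over both the point and the tree.

### 2.2. Information Profile

**Definition 2.2** (Profile). *Let $P_\sigma$ be the law of $\sqrt\sigma X+Z$. The profile of a point $x$ is*
$$I_x(\sigma)=\mathrm{KL}\big(N(\sqrt\sigma x,I)\,\big\|\,P_\sigma\big),\qquad \sigma\ge0 .$$

Its average over $x$ is the mutual information between $X$ and its noisy copy. On a $d$-dimensional manifold this grows like $(d/2)\ln\sigma$, so the profile describes intrinsic dimension at every scale. It does not involve the tree.

**Definition 2.3** (Information in a cut). *For $0<\theta\le1$, let*
$$\eta(\theta)=\mathbb E\,h\Big(\Phi\big(Z\sqrt{(1-\theta)/\theta}\big)\Big).$$
*Set $\eta(0)=0$, set $\eta(\theta)=\ln2$ for $\theta>1$, and let $\psi=\ln2-\eta$.*

Thus $\psi(\theta)$ is the information about the sign of a standard normal variable in a Gaussian observation that leaves residual variance $\theta$.

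## 3. The Tree Construction

Each node applies the following rule with fresh randomness.

> **Algorithm 1** Splitting a cell with covariance $C$, given $t\ge0$ and $0<q\le1/2$
>
> 1. Draw $g\sim N(0,I)$ and set $p=C^tg$.
> 2. Send the fraction $q$ of the cell's mass with the largest values of $p\cdot x$ to one child, and the rest to the other.

Mass lying on the threshold is assigned at random so that the fractions are exact. Taking $t=0$ and $q=1/2$ gives the *median RP tree*. If $\mu$ has a density, or is uniform on $2^j$ distinct points, this is the usual median split.

### 3.1. The Error Curve

**Definition 3.1** (Error curve). *Let $f:[0,\infty)\to[0,\infty)$ be concave, nondecreasing and Lipschitz, with $f(0)=0$. For a nonincreasing $v:(0,\infty)\to[0,\infty)$ and $x\ge0$, put*
$$G(x)=\sup_{s\ge0}\Big(f(s)-\frac{sx}2\Big),\qquad \Psi(x)=\int_{\{\beta:\,v(\beta)>x\}}\psi\Big(\frac{x}{v(\beta)}\Big)\,d\beta .$$
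*We call $v$ an error curve of $f$ if*
$$\Psi(x)\le G(x)\ \text{ for all }x,\qquad \Psi(v(\alpha))=G(v(\alpha))\ \text{ for almost all }\alpha. \tag{1}$$

Up to null sets there is at most one error curve (Lemma 4.2). We denote it by $v_f$.

**Theorem 3.1** (Main Result). *Let $\mu_1,\mu_2,\dots$ be distributions in arbitrary dimensions with $\sup_n\mathbb E|X|^4<\infty$, and let $L=L_n\to\infty$. Suppose the random functions $s\mapsto I_X(sL)/L$ converge to $f$ in finite-dimensional distributions. Then $f$ has a continuous version, which almost surely has an error curve, and the median RP tree satisfies*
$$\mathrm{VQ}(\lfloor\alpha L\rfloor)\longrightarrow\mathbb E\,v_f(\alpha)$$
*at every continuity point $\alpha>0$ of the right side.*

*Moreover, the rescaled profile of $X$ and its own error $\alpha\mapsto|X-M_{\lfloor\alpha L\rfloor}|^2$ converge jointly in distribution to $(f,v_f)$, the second coordinate in $L^1_{\rm loc}$.*

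The convergence hypothesis serves only to name the limit. The proof shows that it always holds along a subsequence.

The inequality in (1) allows the error to drop suddenly. For example, $2^L$ orthonormal points have $f(s)=\min(s/2,\ln2)$. The error curve equals $1$ for $\alpha<1$ and $0$ for $\alpha>1$.

### 3.2. Comparison between splitting rules

By *Gaussian data* we mean $X\sim N(0,\Sigma)$ with $D\to\infty$. The eigenvalues of $\Sigma$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and their empirical distribution converges to $\nu$.

A quantizer has *rate* $R$ if the entropy of its cells is $RD$. The best possible limiting error per dimension is Shannon's function $v_*(R)$, given by (Cover & Thomas, 2006)
$$v_*=\int\min(\lambda,\tau)\,d\nu,\qquad R=\frac12\int\ln\frac{\lambda}{\min(\lambda,\tau)}\,d\nu .$$
For large $R$ it equals $e^{\Lambda-2R}$, where $\Lambda=\int\ln\lambda\,d\nu$. Write $R_*$ for its inverse.

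A tree of depth $\ell$ built by Algorithm 1 has rate $\ell h(q)/D$. At rate $R$, the law of large numbers lets us prune it to $e^{(R+o(1))D}$ leaves while changing the error by $o(D)$. So rate also measures tree size.

**Corollary 3.1** (RP rule). *On Gaussian data, the median RP tree has $\mathrm{VQ}(\lfloor\alpha D\rfloor)/D\to v(\alpha)$, where $v$ is determined by*
$$\int_0^\infty\psi\Big(\frac x{v(\beta)}\Big)d\beta=\frac12\sup_{s\ge0}\Big(\int\ln(1+s\lambda)\,d\nu-sx\Big)\qquad(x>0).$$
*For every $\nu$,*
$$\lim_{\alpha\to\infty}\frac{v(\alpha)}{v_*(\alpha\ln2)}=\exp\Big(\frac1{\ln2}\int_0^1\frac{\eta(\theta)}\theta\,d\theta-1\Big)\approx2.867 .$$

**Theorem 3.2** (APD rule). *Fix $t\ge0$ and $R>0$, and put $r=2t+1$. Define $\tau$ and $v_t(R)$ by*
$$R=\frac1{2r}\int\ln\big(1+(\lambda/\tau)^r\big)\,d\nu,\qquad v_t(R)=\int(\lambda^{-r}+\tau^{-r})^{-1/r}\,d\nu .$$
*On Gaussian data, Algorithm 1 satisfies*
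$$\lim_{q\to0}\ \limsup_{D\to\infty}\ \Big|\frac1D\mathrm{VQ}\big(\lfloor RD/h(q)\rfloor\big)-v_t(R)\Big|=0 .$$
*Furthermore, $R-R_*(v_t(R))\le1/(3r^2)$.*

A Gaussian restricted to a box in its eigenbasis has diagonal covariance. By induction, all cells of a PCA tree are such boxes, provided ties between eigenvalues are resolved along the axes. The argument of Gish & Pierce (1968) then gives the following.

**Proposition 3.1** (PCA rule). *On Gaussian data, PCA trees of rate at most $R$, with arbitrary thresholds, have limiting error per dimension at least $(\pi e/6-\epsilon_R)\,v_*(R)$, where $\epsilon_R\to0$ as $R\to\infty$.*

At high rates, then, PCA trees lose a factor of at least $1.42$, and they improve on median RP trees by a factor of at most $2.02$. APD trees with $t=1$ and sufficiently small $q$ lose less than $1.08$.

## 4. Theoretical Analysis of RP trees

We let an observer learn about $X$ in two ways: by descending the tree, and by watching $X$ through Gaussian noise. The total information does not depend on the order of these steps. This gives a differential equation, which we solve first.

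### 4.1. The limiting equation

**Lemma 4.1.** *The function $\psi$ is continuous and convex on $[0,\infty)$, and positive on $[0,1)$. For $u>0$, the function $k(u)=\frac d{du}\psi(e^{-u})$ satisfies $0<k\le1/2$ and $k'<0$. Also*
$$k_1:=\int_0^\infty uk(u)\,du=\int_0^1\eta(\theta)\frac{d\theta}\theta<\infty .$$

*Proof.* Let $U$ be standard normal, $b=\operatorname{sign}U$, $Y=\sqrt\sigma U+Z$, and $\theta=e^{-u}=1/(1+\sigma)$. Then $\psi(\theta)=I(U;Y)-I(U;Y\mid b)$.

Let $S=\operatorname{Var}(U\mid Y,b)$. It is the variance of a Gaussian of variance $\theta$ restricted to a half-line, so $0<S<\theta$. The identities $\frac d{d\sigma}I(U;Y\mid b)=\frac12\mathbb ES$ and $\frac d{d\sigma}\mathbb ES=-\mathbb ES^2$ (Guo et al., 2011) give
$$k=\tfrac12\mathbb E(1-S/\theta),\qquad k'=-\tfrac12\mathbb E\big[(S/\theta)(1-S/\theta)\big].$$
Hence $\theta^2\psi''(\theta)=k+k'=\frac12\mathbb E(1-S/\theta)^2\ge0$. Since $\psi$ decreases to $0$ at $\theta=1$, its extension by zero is convex. Finally, $h\circ\Phi$ is integrable, so $\eta(\theta)=O(\sqrt\theta)$. This gives continuity at $0$ and, after integration by parts, the last claim. □

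**Lemma 4.2.** *Any two error curves of $f$ agree almost everywhere.*

*Proof.* Let $v,w$ be error curves and fix $A>0$. Put $P(x,y)=\psi(x/y)$ for $x<y$, and $P(x,y)=0$ otherwise. For almost every $\alpha<A$, condition (1) gives
$$\int_0^AP(v(\alpha),v(\beta))\,d\beta=G(v(\alpha))\ge\int_0^AP(v(\alpha),w(\beta))\,d\beta .$$
Integrate over $\alpha<A$ and add the same inequality with $v,w$ exchanged. We obtain $\iint P\,d\rho\,d\rho\ge0$, where $\rho$ is the difference between the images of Lebesgue measure on $(0,A)$ under $v$ and under $w$.

We have $P(x,y)+P(y,x)=\ln2-\eta(\min(x,y)/\max(x,y))$, reading $0/0$ as $1$. Also $\eta(e^{-|u|})=\int_0^\infty(a-|u|)_+|k'(a)|\,da$. Since $\rho$ has total mass zero,
$$0\ge-2\iint P\,d\rho\,d\rho=(\ln2)\,\rho(\{0\})^2+\int_0^\infty|k'(a)|\int_{\mathbb R}\rho\big([e^z,e^{z+a}]\big)^2\,dz\,da .$$
As $k'<0$, this forces $\rho=0$. Two nonincreasing functions with the same distribution agree almost everywhere. □

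**Lemma 4.3.** *Let $F(\alpha,s)$ be Lipschitz on $[0,\infty)^2$, concave and nondecreasing in $s$, with $F(\alpha,0)=0$. Put $m=2\partial_sF$. Let $v\ge0$ be bounded and nonincreasing, with $m(\alpha,s)\le v(\alpha)$ almost everywhere. If*
$$\partial_\alpha F=-\psi(m/v)\quad\text{almost everywhere on }\{v>0\}, \tag{2}$$
*then $v$ is an error curve of $f=F(0,\cdot)$.*

*Proof.* Let $\alpha_0$ be the length of $\{v>0\}$, and fix $\alpha<\alpha_0$. For $\beta\le\alpha$ put $H(\beta,x)=\psi(x/v(\beta))$ and $\Psi_\beta(x)=\int_0^\beta H(\beta',x)\,d\beta'$. The functions $H(\beta,\cdot)$ are convex and share a modulus of continuity $\omega$. Let $\bar x$ bound both $m$ and $v$. We claim that $F$ equals
$$\hat F(\beta,s)=\min_{0\le x\le\bar x}\big(G(x)-\Psi_\beta(x)+sx/2\big).$$
The minimum exists because $G$ is lower semicontinuous.

*Step 1: $F\le\hat F$.* Fix $x>0$. Let $c(\beta)=-2\partial_xH(\beta,x)\in[0,1/x]$, using the right derivative, and let $Q=F-sx/2+\Psi_\beta(x)$. Convexity of $H$ and (2) give $\partial_\beta Q\le c\,\partial_sQ$ almost everywhere. So for almost every $s$, the function $Q$ is nonincreasing along $\beta\mapsto(\beta,s+\int_\beta^\alpha c)$. Hence $Q(\alpha,s)\le\sup Q(0,\cdot)=G(x)$. Continuity extends this to every $s$, and letting $x\downarrow0$ covers $x=0$.

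*Step 2: $\hat F\le F$.* By concave duality, $\hat F(0,\cdot)=f$. Taking $x=\bar x$ shows $\hat F(\beta,0)\le0$. The function $\hat F$ is Lipschitz. Wherever it is differentiable and $v$ is continuous, a minimizing $x$ gives $2\partial_s\hat F=x$ and $\partial_\beta\hat F=-H(\beta,x)$.

Let $w(\beta,s)=\epsilon^{-1}\int_s^{s+\epsilon}\hat F(\beta,s')\,ds'$. Then $\partial_sw$ is continuous. By Jensen's inequality, $\partial_\beta w\le-H(\beta,2\partial_sw)$ for every $s$ and almost every $\beta$. Since $w-F$ is bounded,
$$Q'=w-F-\epsilon s-(\omega(2\epsilon)+\epsilon)\beta$$
attains its maximum on $[0,\alpha]\times[0,\infty)$.

Suppose it does so at a point with $\beta_*,s_*>0$, and put $x_*=2\partial_sw(\beta_*,s_*)$. The concave function $F(\beta_*,\cdot)$ is touched from below at $s_*$ by a differentiable function, so it is differentiable there. Concavity then implies $m(\beta,s)\to x_*-2\epsilon$ as $(\beta,s)\to(\beta_*,s_*)$. Integrating (2) at values of $s$ tending to $s_*$, we find
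$$Q'(\beta_*,s_*)-Q'(\beta_*-\delta,s_*)\le\int_{\beta_*-\delta}^{\beta_*}\!\big(H(\beta,x_*-2\epsilon)-H(\beta,x_*)\big)d\beta-(\omega(2\epsilon)+\epsilon)\delta+o(\delta).$$
The right side is negative for small $\delta$, contradicting maximality. So the maximum lies on $\beta=0$ or $s=0$, where $Q'\le\bar x\epsilon/2$. Letting $\epsilon\to0$ proves the claim.

*Step 3: condition (1).* Step 1 at $s=0$ gives $\Psi_\alpha\le G$, and letting $\alpha\uparrow\alpha_0$ gives $\Psi\le G$.

Integrate (2) in its first variable and let $s\downarrow0$. This yields $\int_0^\alpha\psi(m(\beta,0+)/v(\beta))\,d\beta=0$. Hence $m(\alpha,0+)=v(\alpha)$ for almost every $\alpha<\alpha_0$.

For such $\alpha$, a minimizer $x_s$ in $\hat F(\alpha,s)$ is twice a supergradient of $F(\alpha,\cdot)$ at $s$. So $x_s\to v(\alpha)$ as $s\downarrow0$. Since $F(\alpha,s)\to0$, lower semicontinuity gives
$$G(v(\alpha))\le\Psi_\alpha(v(\alpha))=\Psi(v(\alpha)).$$

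Finally, if $\alpha_0<\infty$, then $F(\alpha_0,\cdot)=0$ because $m\le v$. By (2), $G(0)=\sup f\le\alpha_0\ln2=\Psi(0)$. This covers $\alpha>\alpha_0$. □

### 4.2. Deriving the equation

We now work under the hypotheses of Theorem 3.1. Draw $(\alpha,s)$ uniformly from an arbitrary bounded rectangle, independently of everything else, and put $\ell=\lfloor\alpha L\rfloor$. Unless stated otherwise, $o(1)$ denotes convergence to zero in probability. Let $g$ be the direction of the next cut on the path of $X$, and $b\in\{\pm1\}$ the side taken.

The first lemma is the calculation behind the theorem of Diaconis & Freedman (1984).

**Lemma 4.4.** *If $U$ is centered with covariance $C$, then for every real $\xi$,*
$$\mathbb E_g\Big|\mathbb E_Ue^{i\xi g\cdot U}-\mathbb E_Ue^{-\xi^2|U|^2/2}\Big|^2\le\xi^2\|C\|_F .$$

*Proof.* With $U'$ an independent copy of $U$, the left side equals
$$\mathbb Ee^{-\xi^2|U-U'|^2/2}-\mathbb Ee^{-\xi^2(|U|^2+|U'|^2)/2}\le\xi^2\,\mathbb E|U\cdot U'|\le\xi^2\|C\|_F.\qquad\square$$

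Recall that $\|C\|_F^2\le\|C\|\operatorname{tr}C$. So if $\|C\|=o(1)$ and $\operatorname{tr}C$ is bounded in probability, the law of $g\cdot U$ given $g$ is within Lévy distance $o(1)$ of the law of $|U|Z$.

**Lemma 4.5.** *We have $\|C_\ell\|=o(1)$, and the threshold of the next cut is $g\cdot M_\ell+o(1)$.*

*Proof.* Consider a cell with $\|C_\ell\|\ge\epsilon$ and fourth moment at most $B$, and take expectations within it. Let $e$ be a top unit eigenvector and write $g=\xi e+g'$ with $g'\perp e$. Put $U=e\cdot(X-M_\ell)$ and $U'=g'\cdot(X-M_\ell)$. By Hölder's inequality,
$$\mathbb E|U-\operatorname{median}U|\ge\tfrac12\mathbb E|U|\ge a:=\epsilon^{3/2}/(8\sqrt B).$$
When $\xi>0$, the sign $b$ maximizes $\mathbb E[b(U+U'/\xi)]$ among signs of mean zero. Comparing it with the median split of $U$ gives
$$\mathbb E[bU]\ge a-2\mathbb E|U'|/\xi .$$

With probability bounded below in terms of $\epsilon$ and $B$, the vector $g$ satisfies both $\mathbb E|U'|\le2B^{1/4}$ and $\xi\ge8B^{1/4}/a$. The cut then lowers the cell's error by $|\mathbb E[bX]|^2\ge a^2/4$. The total expected decrease is at most $\mathbb E|X|^2$, so the path meets $O_{\epsilon,B}(1)$ such cells in expectation. At any depth, the cell's fourth moment exceeds $B$ with probability $O(1/B)$. Since $L\to\infty$, the first claim follows.

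By Lemma 4.4, the law of $g\cdot(X-M_\ell)$ in the cell is close to that of $|X-M_\ell|Z$. The latter is symmetric, and its mass in $[-\epsilon,\epsilon]$ is bounded below whenever $\operatorname{tr}C_\ell$ is bounded. So the median is $o(1)$. □

To avoid mixtures of different scales, we tell the observer the approximate length of $X$. Let $J$ be $\min(|X|^2,N)$ rounded down to a multiple of $1/N$. By Lemma 4.5, we can let the integer $N\to\infty$ so slowly that $N^2\|C_\ell\|=o(1)$ for every rectangle, and $\ln N=o(L)$.

Let $Y_s=s\sqrt L\,X+W_s$, where $W$ is an independent Brownian motion. Let $\mathcal F_{\ell,s}$ be generated by $T_\ell$, $J$ and $(Y_{s'})_{s'\le s}$. Write $M_{\ell,s}$ and $C_{\ell,s}$ for the mean and covariance of $X$ given $\mathcal F_{\ell,s}$, and put $V_{\ell,s}=\operatorname{tr}C_{\ell,s}$. Since $\mathbb E\big||X|^2-J\big|\to0$,
$$V_{\ell,s}=|X|^2-|M_{\ell,s}|^2+o(1)\quad\text{in }L^1,\text{ uniformly in both indices.} \tag{3}$$

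**Lemma 4.6.** *We have $|M_{\ell,0}-M_\ell|=o(1)$. The following statements hold, and they remain true with $s$ replaced by $0$:*

1. *$\|C_{\ell,s}\|=o(1)$.*
2. *$|X-M_{\ell,s}|^2=V_{\ell,s}+o(1)$.*
3. *For indices $\ell'\ge\ell$ and $s'\ge s$ chosen independently of the point, the tree and $W$,*
$$V_{\ell,s}-V_{\ell',s'}=|M_{\ell',s'}-M_{\ell,s}|^2+o(1).$$

*Proof.* The variable $J$ takes at most $N^2+1$ values. Decompose $C_\ell$ over these values by the law of total covariance. Each summand is at most $C_\ell$ in the semidefinite order. So both $|M_{\ell,0}-M_\ell|^2$ and $\|C_{\ell,0}\|$ have conditional mean at most $(N^2+1)\|C_\ell\|=o(1)$ given $T_\ell$.

The filtering equation is $dM_{j,s}=\sqrt L\,C_{j,s}\,d\tilde W_s$, where $\tilde W$ is the innovation Brownian motion. Therefore, at every depth $j$,
$$\int_0^\infty\mathbb E\|C_{j,s}\|_F^2\,ds\le\mathbb E|X|^2/L. \tag{4}$$
This proves item 1.

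For items 2 and 3, expand the squares and use (3). What remains are multiples of $M_{\ell,s}\cdot(X-M_{\ell,s})$ and $M_{\ell,s}\cdot(M_{\ell',s'}-M_{\ell,s})$. Each has conditional second moment at most $|M_{\ell,s}|^2\|C_{\ell,s}\|=o(1)$. □

The observer's uncertainty about the next side is
$$h_{\ell,s}=\mathbb E[h(\pi)\mid\mathcal F_{\ell,s}],\qquad \pi=\mathbb P(b=1\mid\mathcal F_{\ell,s},g).$$

**Lemma 4.7.** *For each $\delta>0$, on the event $V_{\ell,0}\ge\delta$,*
$$h_{\ell,0}-h_{\ell,s}=\psi(V_{\ell,s}/V_{\ell,0})+o(1).$$

*Proof.* The vector $g$ is independent of $X$ and $\mathcal F_{\ell,s}$. By Lemmas 4.4 and 4.6, the law of $g\cdot(X-M_{\ell,s})$ given $(\mathcal F_{\ell,s},g)$ is within Lévy distance $o(1)$ of $N(0,V_{\ell,s})$. By Lemmas 4.5 and 4.6, the cut compares this variable with $-\zeta+o(1)$, where $\zeta=g\cdot(M_{\ell,s}-M_{\ell,0})$.

Given $\mathcal F_{\ell,s}$, the variable $\zeta$ is centered Gaussian with variance $V_{\ell,0}-V_{\ell,s}+o(1)$. Thus $\zeta+\sqrt{V_{\ell,s}}\,Z$ has variance at least $\delta-o(1)$, and its density is bounded. Moving the threshold by $o(1)$, or reassigning ties, therefore changes $\pi$ by $o(1)$. It follows that $\pi=\Phi(\zeta/\sqrt{V_{\ell,s}})+o(1)$.

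Averaging over $\zeta$ gives $h_{\ell,s}=\eta(V_{\ell,s}/V_{\ell,0})+o(1)$. The same argument at $s=0$ gives $h_{\ell,0}=\ln2+o(1)$. □

**Lemma 4.8.**
$$\frac12\int_0^sV_{\ell,s'}\,ds'=\frac12\int_0^sV_{0,s'}\,ds'-\frac1L\sum_{j<\ell}(h_{j,0}-h_{j,s})+o(1).$$
*Also, $\frac12\int_0^sV_{0,s'}\,ds'=I_X(sL)/L+o(1)$ for each fixed $s$.*

*Proof.* Writing $p$ for densities, define
$$i_j(s)=\frac1L\ln\frac{p(Y_s\mid X)}{p(Y_s\mid T_j,J)} .$$
Itô's formula gives the following identity (Venkat & Weissman, 2012):
$$i_j(s)=\frac12\int_0^s|X-M_{j,s'}|^2\,ds'+\frac1{\sqrt L}\int_0^s(X-M_{j,s'})\cdot dW_{s'} .$$
The last term has second moment $O(1/L)$. By (4), item 2 of Lemma 4.6 holds at a random time uniformly in the depth. The fourth moment bound upgrades it to convergence in mean. Hence
$$i_j(s)=\frac12\int_0^sV_{j,s'}\,ds'+o(1)\quad\text{uniformly in }j .$$

Bayes' rule, applied to the cut at depth $j$, gives
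$$L\big(i_{j+1}(s)-i_j(s)\big)=\ln\mathbb P(b\mid\mathcal F_{j,0},g)-\ln\mathbb P(b\mid\mathcal F_{j,s},g).$$
For fixed $s$, including $s=0$, the variables $\ln\mathbb P(b\mid\mathcal F_{j,s},g)+h_{j,s}$ are martingale differences in $j$ with bounded second moments. Their sum over $j<\ell$ is $O(\sqrt L)$ in $L^2$. This proves the first statement.

Removing $J$ from the definition of $i_0$ changes it by $(\ln\mathbb P(J\mid Y_s)-\ln\mathbb P(J))/L$. This has mean absolute value at most $2\ln(N^2+1)/L\to0$. The resulting variable has conditional mean $I_X(sL)/L$ given $X$. Its gradient in $W_s$ is $(X-\mathbb E[X\mid Y_s])/\sqrt L$. By the Gaussian Poincaré inequality, its expected conditional variance is $O(1/L)$. This proves the second statement. □

*Proof of Theorem 3.1.* Consider the three random functions
$$(\alpha,s)\mapsto V_{\lfloor\alpha L\rfloor,s},\qquad\alpha\mapsto V_{\lfloor\alpha L\rfloor,0},\qquad s\mapsto V_{0,s}.$$
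For ordered indices, (3) and Cauchy–Schwarz give a constant $K$ with
$$\mathbb E|V_{\ell,s}-V_{\ell',s'}|\le K\big(\mathbb E|M_{\ell',s'}|^2-\mathbb E|M_{\ell,s}|^2\big)^{1/2}+o(1).$$
The function $\mathbb E|M_{\ell,s}|^2$ is bounded and monotone in each index. So a translation by $\delta$ changes each of the three functions by $O(\sqrt\delta)+o(1)$ in expected $L^1$ norm on bounded sets. By the Kolmogorov–Riesz criterion they are tight in $L^1_{\rm loc}$.

Take any subsequence along which they converge in distribution, jointly with $|X|^2$, to $m(\alpha,s)$, $v(\alpha)$ and $m_0(s)$. By (3), each sample of these limits is bounded. By Lemma 4.6, after changes on null sets, $v$ and $m(\alpha,\cdot)$ are nonincreasing and $m\le v$. By Lemma 4.8, the profiles converge jointly with them to $f(s)=\frac12\int_0^sm_0$.

Put $F(\alpha,s)=\frac12\int_0^sm(\alpha,s')\,ds'$. Since $|h_{j,0}-h_{j,s}|\le\ln2$, Lemma 4.8 shows that $F$ has a Lipschitz version with $F(0,\cdot)=f$. Lemmas 4.7 and 4.8 and bounded convergence give
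$$F(\alpha,s)=f(s)-\int_0^\alpha\psi\big(m(\beta,s)/v(\beta)\big)\,d\beta$$
for almost every $(\alpha,s)$ with $v(\alpha)>0$. Lemmas 4.2 and 4.3 now show that $v=v_f$ almost surely.

The map $f\mapsto v_f$ has a Borel graph and is therefore measurable. So all subsequential limits of the pair have the same law. By Lemma 4.6, $|X-M_\ell|^2=V_{\ell,0}+o(1)$, and these variables are uniformly integrable. This proves the joint convergence, and also convergence of the expected error in $L^1_{\rm loc}$. As $\mathrm{VQ}$ is monotone, it converges at every continuity point of the limit. □

### 4.3. Gaussian data

Cells are convex. By the inequality of Brascamp & Lieb (1976), every cell of Gaussian data satisfies
$$\operatorname{Var}\varphi(X)\le\lambda_+\mathbb E|\nabla\varphi(X)|^2\ \text{ for smooth }\varphi,\qquad\text{and so}\quad\|C_\ell\|\le\lambda_+ . \tag{5}$$

*Proof of Corollary 3.1.* Apply Theorem 3.1 to $X/\sqrt D$ with $L=D$. The profile equals $\frac12\ln\det(I+s\Sigma)$ plus a centered quadratic form of variance $O(D)$. Hence $f(s)=\frac12\int\ln(1+s\lambda)\,d\nu$.

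By (5), a cut lowers $\mathrm{VQ}$ by at most $\lambda_+$. So $v$ is Lipschitz, with $v(0+)=\int\lambda\,d\nu$. Since $G(0)=\infty$ and $G$ is finite elsewhere, (1) shows that $v$ is positive and tends to zero. Both $\Psi$ and $G$ are finite and convex on $(0,\infty)$, hence continuous. They therefore agree on the range of $v$, and both vanish above it. This is the stated equation.

Let $A(u)$ be the length of $\{v>e^{-u}\}$. As $u\to\infty$, the equation reads
$$\int_0^\infty k(y)A(u-y)\,dy=G(e^{-u})=\tfrac12(u+\Lambda-1)+o(1).$$
Put $B(u)=A(u)-u_+/(2\ln2)$. Since $\int k=\ln2$,
$$(k*B)(u)\to c:=\tfrac12\big(\Lambda-1+k_1/\ln2\big).$$

The Wiener–Pitt theorem (Korevaar, 2004) gives $B(u)\to c/\ln2$ under three conditions, which we check.

- *The Fourier transform of $k$ has no real zero.* The kernel is positive, integrable and strictly decreasing, so its sine transform is positive at positive frequencies.
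- *$B$ is slowly decreasing.* Indeed $B(u')-B(u)\ge-(u'-u)/(2\ln2)$ for $u'>u$.
- *$B$ is bounded.* We have $(A(u+1)-A(u))\int_0^1k\le G(e^{-u-2})-G(e^{-u})=O(1)$. Thus $|B(u)-B(u-y)|=O(1+y)$. Since $k_1<\infty$, we get $(\ln2)B=k*B+O(1)=O(1)$.

Inverting the resulting expansion of $A$ gives $v(\alpha)=(1+o(1))e^{2c}4^{-\alpha}$. Dividing by $v_*(\alpha\ln2)=e^\Lambda4^{-\alpha}$ finishes the proof. □

## 5. Theoretical Analysis of APD and PCA trees

An unequal cut converts almost all of its entropy into a decrease of $\ln\det C_\ell$. This leaves little room for the covariance to change in any other way, so its path is nearly deterministic.

Let $z_q=\Phi^{-1}(1-q)$, and put
$$\gamma=\frac{\phi(z_q)^2}{q(1-q)},\qquad\varepsilon=\Big|1-\frac\gamma{2h(q)}\Big|,\qquad n=\lfloor RD/h(q)\rfloor .$$
As $q\to0$ we have $\phi(z_q)\sim qz_q$ and $z_q^2\sim2\ln(1/q)$, so $\gamma$ and $\varepsilon$ tend to zero. Below, $o(\cdot)$ refers to $D\to\infty$ with $q$ fixed. Constants in $O(\cdot)$ depend only on $t,R,\lambda_\pm$. In particular $\gamma n=O(D)$.

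The sides taken by $X$ are independent Bernoulli variables with parameter $q$. With probability $1-o(1)$, every cell on its path down to depth $n$ therefore has mass at least $e^{-(R+1)D}$. Such a cell has density at most $e^{(R+1)D}(2\pi\lambda_-)^{-D/2}$. Since Gaussians maximize entropy for a given covariance,
$$(\det C_\ell)^{1/D}\ge c_0:=\lambda_-e^{-2R-3},\qquad\text{and hence}\qquad\operatorname{tr}C_\ell^r\ge c_0^rD. \tag{6}$$

**Lemma 5.1.** *Uniformly for $\ell\le n$,*
$$\mathbb E\Big\|C_\ell-\Sigma+\gamma\sum_{j<\ell}\frac{C_j^{r+1}}{\operatorname{tr}C_j^r}\Big\|_1=O\big((\sqrt\varepsilon+\sqrt\gamma)D\big)+o(D).$$

*Proof.* At depth $j$, let $b$ be the indicator of the upper child, standardized to mean $0$ and variance $1$. Put $a_j=\mathbb E[bX\mid T_j,g]$. By the law of total covariance,
$$C_{j+1}=C_j-a_ja_j^T+\Delta_j,\qquad\mathbb E[\Delta_j\mid T_j,g]=0 .$$
Let $w_j=C_j^{-1/2}a_j$ and $e_j=C_j^{1/2}p/|C_j^{1/2}p|$. Then $w_j\cdot e_j$ is the correlation between $b$ and $p\cdot X$ in the cell.

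Under (6), the vector $U=C_j^t(X-M_j)/\sqrt{\operatorname{tr}C_j^r}$ has covariance of Frobenius norm $O(D^{-1/2})$. Also $\mathbb E|U|^2=1$, and (5) gives $\operatorname{Var}|U|^2=O(1/D)$. By Lemma 4.4, the standardized projection $p\cdot X$ is asymptotically normal. Having variance one, it is uniformly integrable. Hence
$$w_j\cdot e_j=\sqrt\gamma+o(1)\quad\text{in mean, uniformly in }j<n. \tag{7}$$

On positive definite matrices of norm at most $\lambda_+$, the second derivative of $\ln\det$ in direction $\Delta$ is at most $-\|\Delta\|_F^2/\lambda_+^2$. Also $\det(C_j-a_ja_j^T)=(1-|w_j|^2)\det C_j$. Thus
$$\mathbb E\ln\det C_{j+1}\le\mathbb E\ln\det C_j-\mathbb E|w_j|^2-\mathbb E\|\Delta_j\|_F^2/(2\lambda_+^2).$$
In the other direction, $I(X;T_n)=nh(q)$, so the maximum entropy bound gives $\mathbb E\ln\det C_n\ge\ln\det\Sigma-2nh(q)$. Summing over $j$ shows $\sum_j\mathbb E|w_j|^2\le2RD$. Together with (7), it also shows
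$$\sum_{j<n}\mathbb E|w_j-\sqrt\gamma e_j|^2+\frac1{2\lambda_+^2}\sum_{j<n}\mathbb E\|\Delta_j\|_F^2\le2R\varepsilon D+o(D). \tag{8}$$

We now make four replacements in $C_\ell-\Sigma=\sum_{j<\ell}(\Delta_j-a_ja_j^T)$, and bound the cost of each in expected nuclear norm.

1. Drop $\sum\Delta_j$. It is a martingale and $\|\cdot\|_1\le\sqrt D\|\cdot\|_F$, so by (8) the cost is $O(\sqrt\varepsilon D)+o(D)$.
2. Replace $a_ja_j^T$ by
$$\gamma C_j^{1/2}e_je_j^TC_j^{1/2}=\gamma\,\frac{C_j^{t+1}gg^TC_j^{t+1}}{g^TC_j^rg}.$$
Each term changes by at most $\lambda_+|w_j-\sqrt\gamma e_j|(|w_j|+\sqrt\gamma)$. By Cauchy–Schwarz and (8), the cost is $O(\sqrt\varepsilon D)+o(D)$.
3. Replace the denominator by $\operatorname{tr}C_j^r$. Each term changes by at most $\gamma\lambda_+|1-g^TC_j^rg/\operatorname{tr}C_j^r|$. By (6), the cost is $o(D)$.
4. Replace $gg^T$ by $I$. The changes are martingale differences with expected squared Frobenius norm $O(\gamma^2)$. The cost is $O(\gamma\sqrt{nD})=O(\sqrt\gamma D)$. □

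*Proof of Theorem 3.2.* Consider the matrix equation
$$\frac{dC}{d\rho}=-\frac{2D\,C^{r+1}}{\operatorname{tr}C^r},\qquad C(0)=\Sigma .$$
Its solution keeps the eigenvectors of $\Sigma$. For an eigenvalue $c$, the derivative of $c^{-r}$ is $2rD/\operatorname{tr}C^r$, which is the same for all eigenvalues. So $c=(\lambda^{-r}+\tau^{-r})^{-1/r}$ for a common $\tau$. Also $\frac d{d\rho}\ln\det C=-2D$, which gives the stated relation between $\tau$ and $\rho$. Hence $\operatorname{tr}C(R)/D\to v_t(R)$.

The right side of the equation is $O(1)$-Lipschitz in nuclear norm on matrices satisfying $\|C\|\le\lambda_+$ and (6). These include $C(\rho)$ for $\rho\le R+1$. On any cell it has nuclear norm $O(D)$, so failure of (6) contributes $o(D)$. Lemma 5.1 and the discrete Grönwall inequality, with step $\gamma/(2D)$, give
$$\mathbb E\big\|C_n-C(\gamma n/(2D))\big\|_1=O\big((\sqrt\varepsilon+\sqrt\gamma)D\big)+o(D).$$
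Since $\gamma n/(2D)=R+O(\varepsilon)+o(1)$ and $\mathrm{VQ}(n)=\mathbb E\operatorname{tr}C_n$, the limit follows.

It remains to compare with Shannon's bound. The function $R_*(v)+v/(2\tau)$ is minimized by assigning error $c_*=\min(\lambda,\tau)$ to eigenvalue $\lambda$. Therefore
$$R-R_*(v_t(R))\le\frac12\int\Big(\ln\frac{c_*}c-\frac{c_*-c}\tau\Big)d\nu .$$
Put $y=\min(\lambda,\tau)/\max(\lambda,\tau)$ and $z=\ln(c_*/c)=r^{-1}\ln(1+y^r)$. As $c_*/\tau\ge y$, the integrand is at most
$$z-y(1-e^{-z})\le(1-y)z+\frac{z^2}2\le\frac1{er^2}+\frac{(\ln2)^2}{2r^2}<\frac2{3r^2}.\qquad\square$$

*Proof of Proposition 3.1.* In a leaf, the coordinates are independent Gaussians restricted to intervals. Let $S_i$ be the variance of coordinate $i$. Let $\delta_i\ge0$ be the amount by which its differential entropy falls short of $\frac12\ln(2\pi eS_i)$.

Write $v=\frac1D\sum_i\mathbb ES_i$ for the error per dimension. The entropy of the leaf equals the decrease in the differential entropy of $X$. By Jensen's inequality,
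$$R\ge\frac1{2D}\ln\det\Sigma-\frac12\ln v+\frac1D\sum_i\mathbb E\delta_i .$$

We may assume $v\le2\lambda_+e^{-2R}$, since otherwise the claim holds. For a uniformly random $i$, we then have $S_i\to0$ in probability as $R\to\infty$, uniformly in $D$, while $X_i$ stays bounded in probability. An interval that meets a fixed bounded set and has length bounded below also has conditional variance bounded below. So the length of the $i$-th interval tends to zero in probability, and the density on it becomes asymptotically constant.

Thus $\delta_i\to\frac12\ln(2\pi e/12)$ in probability. Fatou's lemma and the last display give the result. □

## 6. Conclusion

The asymptotic error of a median RP tree on any data is determined by the information profiles of its points, through relation (1). On Gaussian data with very unequal cuts, $t$ power iterations bring a tree within $O(1/t^2)$ nats per dimension of Shannon's bound. PCA trees stay a constant away from it at high rates.

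The exact error for median cuts and $t\ge1$ remains open. Such trees react to random fluctuations of the cell covariance, which the estimate (8) makes negligible only as $q\to0$.
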